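# Local exact attainability of tumor profiles in a phase field model with hyperbolic relaxation of the chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which terminal tumor profiles can be produced exactly by a drug supplied in an open subregion $\omega$, in the hyperbolically relaxed tumor growth model of Colli, Rocca and Sprekels. The nonlinearities are smooth, the potential may be regular or logarithmic, and the doses are square integrable and may change sign. Let $T_*$ be one half of the time needed to observe the underlying Neumann waves from $\omega$. If $T<T_*$, the attainable profiles form a meagre subset of the Neumann space $H^3$, for every initial state. If $T>T_*$, every profile near a homogeneous equilibrium at which the drug is effective is attained from every nearby initial state. If, in addition, the nonlinearities are analytic and the drug is effective for all values of the phase variable, then all profiles near the untreated one are attained for an open and dense set of initial states of arbitrary size. We also show that, under an explicit rank condition, the linearization at such an equilibrium is approximately controllable from any $\omega$ in any positive time.

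## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded, connected, open set with smooth boundary $\Gamma$, and let $\omega\subset\Omega$ be open and nonempty. For a treatment time $T>0$, put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. We study the following attainability problem.

**(AP)** Given a profile $\widehat\varphi_\Omega$, find a dose $u$, vanishing outside $\omega\times(0,T)$, such that the solution to the state system

$$\alpha\partial_{tt}\mu+\partial_t\varphi-\Delta\mu=P(\varphi)(\sigma+\chi(1-\varphi)-\mu)-h(\varphi)u\quad\text{in }Q,\tag{1.1}$$

$$\tau\partial_t\varphi-\Delta\varphi+F'(\varphi)=\mu+\chi\sigma\quad\text{in }Q,\tag{1.2}$$

$$\partial_t\sigma-\Delta\sigma=-\chi\Delta\varphi-P(\varphi)(\sigma+\chi(1-\varphi)-\mu)\quad\text{in }Q,\tag{1.3}$$

$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\sigma=0\quad\text{on }\Sigma,\tag{1.4}$$

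$$(\mu,\partial_t\mu,\varphi,\sigma)(0)=z:=(\mu_0,\mu_0',\varphi_0,\sigma_0)\quad\text{in }\Omega,\tag{1.5}$$

satisfies $\varphi(T)=\widehat\varphi_\Omega$.

Here $\varphi$ is the tumor phase field, $\mu$ its chemical potential, and $\sigma$ the nutrient. The function $P$ governs proliferation, $h$ measures the efficacy of the drug, and $\alpha,\tau,\chi$ are positive constants. The main examples of the potential $F$ are

$$F_{\rm reg}(r)=\tfrac14(1-r^2)^2,\qquad F_{\log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-k_1r^2 .$$

The system is a relaxation of the model in [13]. Colli, Rocca and Sprekels proved its well-posedness in [6], following work on the viscous Cahn–Hilliard equation in [9]. They studied its optimal control in [7], and the limit $\alpha\searrow0$ of the control problem in [8]. Their second control, a source in (1.3), is set to zero here.

The cost functional of [7] penalizes the distance between $\varphi(T)$ and a target $\widehat\varphi_\Omega$, and (AP) asks when this distance can vanish. With the customary parabolic relaxation $\alpha\partial_t\mu$, it rarely can. Interior regularity then makes $\varphi(T)$ smooth in $\Omega\setminus\overline\omega$. If this set is nonempty, no ball of a Sobolev space is attainable, however long the treatment lasts.

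Hyperbolic relaxation changes the answer, although (1.2) is still a parabolic equation and contains no control. Let $H_3$ be the space of $H^3$ functions with zero normal derivative. Let $T_*\in[0,\infty]$ be half the observability time from $\omega$ for Neumann waves of speed $\alpha^{-1/2}$; see (2.11). For smooth nonlinearities, square integrable doses without a sign constraint, and solutions that stay away from the singularities of $F$, we prove the following.

1. If $T>T_*$, then (AP) is solvable whenever the initial state and the target are close to a homogeneous equilibrium with $h(\varphi_*)\neq0$. The distance of the target is measured in $H_3$ (Theorem 3.6).
2. Let $T>T_*$, let $F,P,h$ be analytic, and let $h>0$. For an open and dense set of initial states, (AP) is solvable for all targets in an $H_3$-neighborhood of the untreated terminal profile (Theorem 3.7).
3. If $T<T_*$, the attainable profiles form a meagre subset of $H_3$, for every initial state and even with arbitrarily large doses (Theorem 4.2).
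4. The linearization at an equilibrium as in 1 reaches a dense set of profiles, for every $\omega$ and every $T>0$. Its full state is approximately controllable if and only if an explicit condition, independent of $\omega$ and $T$, holds (Theorem 3.5).

For smoother data and a slightly enlarged $\omega$, the doses in 1 can be taken bounded and small (Theorem 5.1). In 1–3 only $\varphi(T)$ is prescribed, and the case $T=T_*$ is left open.

To our knowledge, the controllability of (1.1)–(1.5) has not been studied. The closest results concern linear systems of wave and heat equations. For thermoelasticity, Zuazua [19] controlled the displacement exactly and the temperature approximately, and Lebeau and Zuazua [16] proved null controllability under the geometric control condition. Related null controllability theorems are due to Albano and Tataru [1] and to Beauchard, Koenig and Le Balc'h [4]. These results require a waiting time, and they steer the parabolic component to zero or only near a target. For the one-dimensional wave–heat cascade in [17], even approximate controllability fails below the control time of the wave. Result 4 shows that the two-way coupling in our system removes this obstruction.

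Several of our tools have precedents. Decoupling up to a compact operator goes back to [14] and was used for control in [19]. That the position of a wave can be prescribed in half the control time is known from wave shaping [2]. Splitting the symbol into hyperbolic and parabolic branches is the starting point of [16] and, for complex frequencies, of [4]. Our unique continuation theorem is close in spirit to the anti-locality of Segal and Goodman [18].

Section 2 contains the setting and a representation formula for $\varphi(T)$. Sections 3 and 4 treat long and short treatment times, respectively. Section 5 deals with bounded doses and returns to the optimal control problem. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

## 2 General setting and the state system

Put $H:=L^2(\Omega)$, with norm $\|\cdot\|$, and

$$V:=H^1(\Omega),\qquad W:=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}.$$

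Let $A:=-\Delta$ with domain $W$, and set $B:=A+1$ and $\Lambda:=B^{1/2}$. We write $H_s$, $s\in\mathbb R$, for the Hilbert scale with norms $\|v\|_s:=\|\Lambda^sv\|$. Thus $H_1=V$, $H_2=W$ and $H_3=H^3(\Omega)\cap W$. The embedding $H_s\subset H_r$ is compact for $s>r$, and

$$\|e^{-tB}v\|_{s+r}\le Ct^{-r/2}\|v\|_s\qquad(t>0,\ r\ge0).\tag{2.1}$$

Let $\lambda_0<\lambda_1<\dots$ be the distinct eigenvalues of $A$, with spectral projections $\Pi_j$. Eigenfunctions are analytic in the connected set $\Omega$, so none of them vanishes identically on $\omega$.

The following assumptions hold throughout. The first three are those of [7].

**(A1)** $\alpha,\tau,\chi>0$.

**(A2)** $F=F_1+F_2$, where $F_2\in C^3(\mathbb R)$ and $F_2'$ is Lipschitz continuous. The function $F_1:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, with $F_1(0)=0$. It is $C^3$ on a possibly unbounded interval $I=(r_-,r_+)\ni0$, and $F_1'(r)\to\pm\infty$ as $r\to r_\pm$.

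**(A3)** $P,h\in C^2(\mathbb R)$ are nonnegative and bounded, and $P,P',h,h'$ are Lipschitz continuous.

**(A4)** $F,P,h\in C^\infty(I)$.

Initial states are taken in the open convex subset $Z_I:=\{z:\varphi_0(\overline\Omega)\subset I\}$ of $Z:=V\times H\times W\times V$. The state space is

$$\begin{aligned}\mathcal X:={}&\big(C([0,T];V)\cap C^1([0,T];H)\big)\times\big(H^1(0,T;V)\cap L^2(0,T;H_3)\big)\\&\times\big(H^1(0,T;H)\cap L^2(0,T;W)\big).\end{aligned}$$

It embeds continuously in $C([0,T];V\times W\times V)$. By Ascoli's theorem, its second factor embeds compactly in $C(\overline Q)$.

**Definition 2.1.** Let $(z,u)\in Z_I\times L^2(Q)$. A *separated solution* is a triple $y=(\mu,\varphi,\sigma)\in\mathcal X$ with $\varphi(\overline Q)\subset I$ that satisfies (1.5) and (1.1)–(1.3). Here $-\Delta$ is read as $A$, and (1.1) is understood in $V^*$. We denote by $\mathcal O$ the set of pairs $(z,u)$ that admit a separated solution.

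We need the following known result only in Section 3.4.

**Theorem 2.2** ([6]; see [7, Thms. 2.2 and 2.3]). *Let $z\in Z_I$ satisfy $\mu_0\in W$, $\mu_0'\in V$ and $\sigma_0\in L^\infty(\Omega)$, and let $u\in L^\infty(Q)\cap L^2(0,T;V)$. Then $(z,u)\in\mathcal O$.*

Indeed, the cited theorems give a solution with $\varphi(\overline Q)\subset I$ and $\varphi\in H^1(0,T;V)\cap L^\infty(0,T;W)$, with $\sigma$ in the third factor of $\mathcal X$, and with $\mu$ of finite wave energy. Comparison in (1.2) yields $B\varphi\in L^2(0,T;V)$. Moreover, $\mu$ solves a wave equation with source in $L^2(Q)$. Hence the solution lies in $\mathcal X$.

**Theorem 2.3.** *Separated solutions are unique, and $\mathcal O$ is open in $Z\times L^2(Q)$. The solution operator $\mathcal S:\mathcal O\to\mathcal X$ is of class $C^\infty$. It is real analytic if $F,P,h$ are real analytic on $I$.*

*Proof.* For $f\in\mathcal Y:=L^2(0,T;H\times V\times H)$, consider the linear system

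$$\alpha\partial_{tt}\mu+B\mu+\partial_t\varphi=f_1,\qquad\tau\partial_t\varphi+B\varphi=f_2,\qquad\partial_t\sigma+B\sigma-\chi A\varphi=f_3,$$

with initial state $z\in Z$. We solve the second equation first and then the other two. Maximal $L^2$ regularity and the wave energy estimate give a bounded linear solution operator $\mathcal T:Z\times\mathcal Y\to\mathcal X$. By causality,

$$\|\mathcal T(0,f)(t)\|^2_{V\times W\times V}\le C\int_0^t\|f(s)\|_{H\times V\times H}^2\,ds.\tag{2.2}$$

With $G:=P(\varphi)(\sigma+\chi(1-\varphi)-\mu)$, the state system becomes

$$y=\mathcal T(z,N(y,u)),\qquad N(y,u):=\big(\mu+G-h(\varphi)u,\ \varphi-F'(\varphi)+\mu+\chi\sigma,\ \sigma-G\big).\tag{2.3}$$

The space $C([0,T];W)$ is a Banach algebra whose elements are multipliers of $C([0,T];V)$ and of $L^2(Q)$. For $\Phi\in C^\infty(I)$, the map $v\mapsto\Phi(v)$ is smooth on the open subset of this algebra where $v(\overline Q)\subset I$. This follows from the chain rule, which also preserves the Neumann condition, and from Taylor's formula. If $\Phi$ is analytic, so is this map, because $\Phi(v)=\frac1{2\pi i}\oint\Phi(\zeta)(\zeta-v)^{-1}d\zeta$ for a contour close to the range of $v$. Hence $N$ is smooth, respectively analytic, with values in $\mathcal Y$.

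For fixed $y$, we also have, for a.e. $t$,

$$\|(D_yN(y,u)\tilde y)(t)\|_{H\times V\times H}\le C(1+\|u(t)\|)\,\|\tilde y(t)\|_{V\times W\times V}.\tag{2.4}$$

The constant is uniform on the segment joining two separated solutions. Thus (2.2) and Gronwall's lemma give uniqueness.

Next, let $\mathcal V\tilde y:=\mathcal T(0,D_yN(y,u)\tilde y)$. Since $1+\|u(\cdot)\|^2$ is integrable, iteration of (2.2) and (2.4) gives $\|\mathcal V^{n+1}\|^2_{\mathcal L(\mathcal X)}\le C^{n+1}/n!$. Therefore $\mathrm{Id}-\mathcal V$ is invertible, and the implicit function theorem applied to (2.3) proves the remaining assertions. ∎

The spaces of localized doses are

$$\mathcal U:=L^2(\omega\times(0,T)),\qquad\mathcal U_c:=C([0,T];L^2(\omega)),$$

with elements extended by zero to $Q$. The *terminal operator* and the *attainable set* are

$$\mathcal E(z,u):=\varphi(T),\qquad\mathcal R_T(z):=\{\mathcal E(z,u):u\in\mathcal U,\ (z,u)\in\mathcal O\}.$$

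Let $w_z$ solve $\alpha\partial_{tt}w+Bw=0$ with initial data $(\mu_0,\mu_0')$. The value at time $T$ of the solution with source $g$ and zero initial data is

$$Lg:=\frac1{\sqrt\alpha}\int_0^T\Lambda^{-1}\sin\Big(\frac{T-t}{\sqrt\alpha}\Lambda\Big)g(t)\,dt.$$

The operator $L$ is bounded from $L^2(0,T;H_s)$ to $H_{s+1}$. The next result shows that, up to a smoother remainder, $\varphi(T)$ is determined by a wave.

**Theorem 2.4.** *There is a smooth map $\mathcal K:\mathcal O\to H_{7/2}$ such that*

$$\mathcal E(z,u)=B^{-1}w_z(T)-B^{-1}L(h(\varphi)u)+\mathcal K(z,u).\tag{2.5}$$

*In particular, $\mathcal E:\mathcal O\to H_3$ is smooth. Both maps are analytic if $F,P,h$ are analytic on $I$.*

*Proof.* Equation (1.1) gives

$$\mu(T)=w_z(T)-L(h(\varphi)u)+L(\mu+G-\partial_t\varphi).$$

Since $\mu+G-\partial_t\varphi\in L^2(0,T;V)$, the last term lies in $H_2$. Put $\theta:=\varphi-B^{-1}\mu$. Then (2.5) holds with

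$$\mathcal K:=\theta(T)+B^{-1}L(\mu+G-\partial_t\varphi),$$

and it remains to examine $\theta(T)$. By (1.2),

$$\tau\partial_t\theta+B\theta=g:=\varphi-F'(\varphi)-\tau B^{-1}\partial_t\mu+\chi\sigma.\tag{2.6}$$

The first three terms of $g$ belong to $C([0,T];W)$. For the fourth, Duhamel's formula for (1.3) and the bound (2.1) yield

$$\sup_{0<t\le T}t^{3/8}\|\sigma(t)\|_{7/4}\le C\|\sigma_0\|_1+C\|\chi A\varphi+\sigma-G\|_{C([0,T];H)}.\tag{2.7}$$

Duhamel's formula for (2.6) then gives

$$\|\theta(T)\|_{7/2}\le C\|\theta(0)\|+C\Big(\int_0^T(T-t)^{-7/8}t^{-3/8}dt\Big)\sup_{0<t\le T}t^{3/8}\|g(t)\|_{7/4}.\tag{2.8}$$

Thus $\theta(T)\in H_{7/2}$ is a bounded linear function of

$$(z,y,F'(\varphi),G)\in Z\times\mathcal X\times C([0,T];W)\times C([0,T];H).$$

The assertions follow from Theorem 2.3 and its proof. ∎

We finally define the critical time. For $v_0,v_1\in H$, put

$$w(t):=\cos(t\Lambda)v_0+\sin(t\Lambda)v_1.\tag{2.9}$$

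Let $\ell_\omega\in[0,\infty]$ be the infimum of all $\ell>0$ for which there is a constant $C$ with

$$\|v_0\|^2+\|v_1\|^2\le C\int_0^\ell\|w(t)\|^2_{L^2(\omega)}dt\qquad\text{for all }v_0,v_1\in H.\tag{2.10}$$

Time shifts of $w$ act unitarily on $(v_0,v_1)$ in each space $H_s\times H_s$. Hence $(0,\ell)$ may be replaced by any interval of the same length. We set

$$T_*:=\tfrac12\sqrt\alpha\,\ell_\omega .\tag{2.11}$$

For later use, let $L_\omega:=\Lambda L|_{\mathcal U}:\mathcal U\to H$ and $S:=T/\sqrt\alpha$. The adjoint of $L_\omega$ is

$$(L_\omega^*v)(t)=\alpha^{-1/2}\sin\big((T-t)\Lambda/\sqrt\alpha\big)v\big|_\omega .$$

It takes values in $\mathcal U_c$, and, since the sine is odd,

$$\|L_\omega^*v\|^2_{\mathcal U}=\frac1{2\sqrt\alpha}\int_{-S}^S\|\sin(t\Lambda)v\|^2_{L^2(\omega)}dt.\tag{2.12}$$

**Remark 2.5.** By the theory of Bardos, Lebeau and Rauch [3], (2.10) holds if every generalized ray of length $\ell$ meets $\omega$, provided $\Gamma$ has no contact of infinite order with its tangents. Finite propagation speed gives $\ell_\omega\ge2\sup_{x\in\Omega}\operatorname{dist}(x,\omega)$. For example, if $\Omega\setminus\omega$ is a closed ball of radius $\rho$ contained in $\Omega$, then $T_*=\sqrt\alpha\,\rho$. Our proofs use only the definition of $\ell_\omega$.

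## 3 The case of long treatment times

### 3.1 The derivative of the terminal operator

**Lemma 3.1.** *If $T>T_*$, then $L(\mathcal U_c)=V$.*

*Proof.* We have $2S>\ell_\omega$. By (2.12), and by (2.10) on $(-S,S)$ with $v_0=0$, the operator $L_\omega L_\omega^*$ is coercive on $H$, hence invertible. As $L_\omega^*$ maps into $\mathcal U_c$, it follows that $L_\omega(\mathcal U_c)=H$. ∎

**Theorem 3.2.** *Let $T>T_*$ and $(z,u)\in\mathcal O$, and suppose that $h(\varphi)$ has no zero in $\overline Q$. Then the images of $\mathcal U$ and of $\mathcal U_c$ under $D_u\mathcal E(z,u)$ are closed and of finite codimension in $H_3$.*

*Proof.* Let $\psi$ be the second component of $D_u\mathcal S(z,u)k$. Differentiating (2.5), we obtain

$$D_u\mathcal E(z,u)k=-B^{-1}L(h(\varphi)k)-B^{-1}L(h'(\varphi)u\psi)+D_u\mathcal K(z,u)k.$$

Multiplication by $h(\varphi)$ is an automorphism of $\mathcal U$ and of $\mathcal U_c$. By Lemma 3.1, the first term therefore maps either space onto $H_3$. The second term is compact, since $k\mapsto\psi$ is compact with values in $C(\overline Q)$. The third is compact, since it is bounded with values in $H_{7/2}$. A compact perturbation of a surjective operator between Banach spaces has closed range of finite codimension [15, Sect. IV.5]. ∎

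### 3.2 The linearized system at an equilibrium

To remove the finite codimension, we need a unique continuation property. In this subsection, $T>0$ is arbitrary.

Every $\varphi_*\in I$ determines a homogeneous equilibrium $z_*=(\mu_*,0,\varphi_*,\sigma_*)$ of the untreated system through

$$\mu_*=\sigma_*+\chi(1-\varphi_*),\qquad\mu_*+\chi\sigma_*=F'(\varphi_*).$$

We do not assume that it is stable. Put $p:=P(\varphi_*)$, $\gamma:=F''(\varphi_*)$ and $h_*:=h(\varphi_*)$. Then $(\eta,\psi,\xi)=D_u\mathcal S(z_*,0)k$ solves

$$\begin{aligned}\alpha\partial_{tt}\eta+\partial_t\psi+A\eta&=p(\xi-\chi\psi-\eta)-h_*k,\\\tau\partial_t\psi+A\psi+\gamma\psi&=\eta+\chi\xi,\\\partial_t\xi+A\xi&=\chi A\psi-p(\xi-\chi\psi-\eta),\end{aligned}\tag{3.1}$$

with zero initial data. In terms of $\mathbf x=(\eta,\partial_t\eta,\psi,\xi)$, this reads

$$\partial_t\mathbf x=M(A)\mathbf x-\alpha^{-1}h_*k\,\mathbf e_2 .$$

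Here $\mathbf e_1,\dots,\mathbf e_4$ is the standard basis of $\mathbb R^4$, and $M(\zeta)$ is a $4\times4$ matrix that is affine in $\zeta$. The polynomial $\mathcal P(\nu,\zeta):=\alpha\tau\det(\nu-M(\zeta))$ equals

$$\det\begin{pmatrix}\alpha\nu^2+\zeta+p&\nu+\chi p&-p\\-1&\tau\nu+\zeta+\gamma&-\chi\\-p&-\chi(\zeta+p)&\nu+\zeta+p\end{pmatrix}=(\alpha\nu^2+\zeta+p)\,d+\varrho,\tag{3.2}$$

where

$$\begin{aligned}d&=(\tau\nu+\zeta+\gamma)(\nu+\zeta+p)-\chi^2(\zeta+p),\\\varrho&=\nu^2+\nu(\zeta+p+2\chi p-\tau p^2)-p^2(\zeta+\gamma-\chi^2).\end{aligned}$$

It has degree three in $\zeta$. In $\nu$ it has degree four, with constant leading coefficient $\alpha\tau$.

**Lemma 3.3.** *There are $R>0$ and holomorphic functions $c_0,c_1$ on $\{|\zeta|>R\}$ such that*

$$\mathcal P(\nu,\zeta)=\alpha\tau\big(\nu^2+c_1(\zeta)\nu+c_0(\zeta)\big)(\nu-\nu_1)(\nu-\nu_2).$$

*If $\nu_\pm$ denote the roots of the quadratic factor, then, with a suitable labeling and as $|\zeta|\to\infty$ in $\mathbb C$,*

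$$\frac{\nu_1}\zeta\to-\frac1\tau,\qquad\frac{\nu_2}\zeta\to-1,\qquad\frac{\nu_\pm^2}\zeta\to-\frac1\alpha,\qquad\zeta c_1(\zeta)\to\frac1\alpha.\tag{3.3}$$

*Proof.* For either choice of $\zeta^{1/2}$, and locally uniformly in $x\in\mathbb C$,

$$\zeta^{-4}\mathcal P(\zeta x,\zeta)\to\alpha x^2(\tau x+1)(x+1),\qquad\zeta^{-3}\mathcal P(\zeta^{1/2}x,\zeta)\to\alpha x^2+1 .$$

Rouché's theorem gives two roots $\nu_1,\nu_2$ as in (3.3), counted with multiplicity, and two roots $\nu_\pm=\pm i(\zeta/\alpha)^{1/2}(1+o(1))$. For large $|\zeta|$, the circle $|\nu|=|\zeta|^{3/4}$ separates the two pairs. By the residue theorem, $c_1:=-(\nu_++\nu_-)$ and $c_0:=\nu_+\nu_-$ are therefore single-valued and holomorphic.

At $\nu=\nu_\pm$, we have $d=\zeta^2(1+O(|\zeta|^{-1/2}))$ and $\varrho=\nu_\pm\zeta+O(|\zeta|)$. Hence (3.2) gives

$$\alpha\nu_\pm^2+\zeta+p=-\nu_\pm/\zeta+O(|\zeta|^{-1}).$$

We subtract these two relations and divide by $\nu_+-\nu_-$. The result is $\alpha c_1=\zeta^{-1}+O(|\zeta|^{-3/2})$. ∎

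For $\zeta=\lambda_j$, the coefficient $c_1$ is the damping that the phase field exerts on the waves. It tends to zero without vanishing identically, so it has no entire extension. The following proof rests on this fact.

**Theorem 3.4.** *Let $T>0$, and let $\beta_j\in C^\infty([0,T])$ solve $\mathcal P(\partial_t,\lambda_j)\beta_j=0$ for $j\ge0$. Suppose that $\sum_j(1+\lambda_j)^n\|\beta_j\|_{C^m([0,T])}<\infty$ for all $m,n$, and that*

$$\sum_j\lambda_j^n\beta_j(t)=0\qquad\text{for }t\in[0,T]\text{ and }n=0,1,2.\tag{3.4}$$

*Then $\beta_j=0$ for every $j$.*

*Proof.* Consider

$$g(\zeta,t):=\sum_j\frac{\beta_j(t)}{\lambda_j-\zeta}.$$

Each derivative $\partial_t^mg$ is meromorphic in $\zeta\in\mathbb C$ and bounded by $C_m/\operatorname{dist}(\zeta,[0,\infty))$. Moreover,

$$\mathcal P(\partial_t,\zeta)g=\sum_j\frac{\mathcal P(\partial_t,\zeta)-\mathcal P(\partial_t,\lambda_j)}{\lambda_j-\zeta}\,\beta_j=0.\tag{3.5}$$

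The last equality holds because the quotient is a polynomial of degree at most two in $\lambda_j$, so that (3.4) and its time derivatives apply.

We first eliminate the parabolic roots. For $|\zeta|>R$, put $Y:=(\partial_t^2+c_1\partial_t+c_0)g$. By (3.5),

$$(\partial_t-\nu_1)(\partial_t-\nu_2)Y=0.$$

The sector $\{-2R-x:|\arg x|\le3\pi/4\}$ has distance $\sqrt2R$ from $[0,\infty)$. On it, $Y$ is holomorphic in $\zeta$, and $|Y|+|\partial_tY|\le C|\zeta|$. For large negative $\zeta$, (3.3) gives $\operatorname{Re}\nu_i\ge c|\zeta|$ and $|\nu_i|\le C|\zeta|$ for $i=1,2$. Integrating the two first-order equations backward from $T$, we find for such $\zeta$ that

$$|Y(\zeta,t)|\le C|\zeta|^2e^{-c|\zeta|(T-t)}.\tag{3.6}$$

Fix $t<T$, and set

$$f(x):=(1+x)^{-2}\,Y(-2R-x^{3/2},t)\qquad(\operatorname{Re}x\ge0).$$

This function is bounded and continuous, and it is holomorphic in the open half-plane. For each $n\in\mathbb N$, the function $e^{nx}f(x)$ is of exponential type and bounded on the imaginary axis. By (3.6), it is also bounded on the positive real axis. The Phragmén–Lindelöf principle in the two quadrants shows that it is bounded. The same principle in the half-plane then gives $|e^{nx}f(x)|\le\sup|f|$. Letting $n\to\infty$, we obtain $f=0$. By the identity theorem, $Y(\zeta,t)=0$ for $|\zeta|>R$ and $t<T$.

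We now eliminate the hyperbolic roots. Fix $t<T$, and put $g_m:=\partial_t^mg(\cdot,t)$. Since $Y=\partial_tY=0$, we have

$$g_2+c_1g_1+c_0g_0=0,\qquad g_3+c_1g_2+c_0g_1=0\qquad(|\zeta|>R).\tag{3.7}$$

Assume, for contradiction, that $g_0\not\equiv0$.

Suppose first that $g_1^2-g_0g_2\equiv0$. By (3.7), the meromorphic function $r:=g_1/g_0$ satisfies $r^2+c_1r+c_0=0$ for $|\zeta|>R$. It is thus holomorphic there, and $|r(\zeta)|^2/|\zeta|\to1/\alpha$ by (3.3). This is impossible, because a pole at infinity has integer order.

Hence $g_1^2-g_0g_2\not\equiv0$. Cramer's rule applied to (3.7) then extends $c_0$ and $c_1$ meromorphically to $\mathbb C$. Divide $\mathcal P(\cdot,\zeta)$ by $\nu^2+c_1\nu+c_0$. The coefficients of the remainder are meromorphic in $\mathbb C$ and vanish for $|\zeta|>R$, so they vanish identically. Away from the poles of $c_0$ and $c_1$, the number $-c_1(\zeta)$ is therefore a sum of two roots of $\mathcal P(\cdot,\zeta)$. These roots are locally bounded in $\zeta$, since the leading coefficient is constant. Thus $c_1$ is entire. It tends to zero at infinity, so Liouville's theorem gives $c_1\equiv0$. This contradicts (3.3).

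We conclude that $g(\cdot,t)\equiv0$ for every $t<T$. Taking residues proves the assertion. ∎

**Theorem 3.5.** *Let $h_*\ne0$, and let $T>0$ and $\omega$ be arbitrary. As $k$ ranges over $\mathcal U_c$, the solutions to (3.1) have the following properties.*

*(i) The profiles $\psi(T)$ are dense in $H_3$.*

*(ii) The states $(\eta,\partial_t\eta,\psi,\xi)(T)$ are dense in $Z$ if and only if*

$$(\chi+p-\tau p)\lambda_j+p\big(\chi+\gamma-\tau p(1+\chi)\big)\ne0\qquad\text{for all }j\ge0.\tag{3.8}$$

*Proof.* Put $\mathbf x_j(t):=e^{tM(\lambda_j)}\mathbf e_2$. Applying the bounded operator $D_z\mathcal S(z_*,0)$ to $(0,e,0,0)$, where $e\in\Pi_jH$ is normalized, shows that $|\mathbf x_j(t)|\le C$ on $[0,T]$, uniformly in $j$. Since $M$ is affine, it follows that

$$|\partial_t^m\mathbf x_j(t)|\le C_m(1+\lambda_j)^m .$$

Let $v\in C_c^\infty(\omega)$. Then $v$ belongs to every $H_s$, and Weyl's law gives $\sum_j(1+\lambda_j)^n\|\Pi_jv\|<\infty$ for all $n$. For $a\in C([0,T])$, the dose $k(t)=a(T-t)v$ produces the final state

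$$\mathbf x(T)=-\frac{h_*}\alpha\sum_j\int_0^Ta(t)\,\mathbf x_j(t)\,dt\ \Pi_jv\ \in(H_3)^4 .$$

Let $\Phi$ be a continuous linear functional on $(H_3)^4$ that annihilates all these states, and put $\beta_j(t):=\Phi(\mathbf x_j(t)\Pi_jv)$. These functions have the summability required in Theorem 3.4. They satisfy $\mathcal P(\partial_t,\lambda_j)\beta_j=0$ by the Cayley–Hamilton theorem. As $a$ is arbitrary, $\sum_j\beta_j=0$ on $[0,T]$. Replacing $v$ by $(-\Delta)^nv\in C_c^\infty(\omega)$ gives (3.4). Hence all $\beta_j$ vanish.

No eigenfunction vanishes identically on $\omega$, so $\Pi_j$ maps $C_c^\infty(\omega)$ onto the finite-dimensional space $\Pi_jH$. Differentiating $\beta_j$ at $t=0$, we see that $\Phi$ vanishes on $\mathcal C_j\otimes\Pi_jH$, where

$$\mathcal C_j:=\operatorname{span}\{M(\lambda_j)^m\mathbf e_2:m\ge0\}.$$

Now $M(\lambda_j)\mathbf e_2=\mathbf e_1$, and the last two equations in (3.1) show that $\mathcal C_j=\mathbb R^2\times\operatorname{span}\{\mathbf b,M_j\mathbf b\}$, with

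$$\mathbf b=\begin{pmatrix}1/\tau\\p\end{pmatrix},\qquad M_j=\begin{pmatrix}-(\lambda_j+\gamma)/\tau&\chi/\tau\\\chi(\lambda_j+p)&-(\lambda_j+p)\end{pmatrix}.$$

In particular, $(0,0,1/\tau,p)\in\mathcal C_j$. If $\Phi$ depends only on the third component, it therefore vanishes on all eigenfunctions. Part (i) follows from the Hahn–Banach theorem.

The expression in (3.8) equals $\tau^2\det(\mathbf b,M_j\mathbf b)$. Thus (3.8) means that $\mathcal C_j=\mathbb R^4$ for all $j$. In that case, every annihilating functional $\Phi\in Z^*$ is zero. Conversely, $\Pi_j\mathbf x(T)\in\mathcal C_j\otimes\Pi_jH$ for every dose, so density fails if $\mathcal C_j\neq\mathbb R^4$ for some $j$. ∎

### 3.3 Attainability near an equilibrium

We use the Lyusternik–Graves theorem [12] in the following form. Let $\Psi$ be a map between Banach spaces that is $C^1$ near $x_0$, with $D\Psi(x_0)$ surjective. Then every $y$ close to $\Psi(x_0)$ has a preimage $x$ with $\|x-x_0\|\le C\|y-\Psi(x_0)\|$.

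**Theorem 3.6.** *Let $T>T_*$, and let $\varphi_*\in I$ satisfy $h(\varphi_*)\ne0$. There are $\delta,C>0$ with the following property. If $z\in Z$ and $\widehat\varphi_\Omega\in H_3$ satisfy*

$$\rho:=\|z-z_*\|_Z+\|\widehat\varphi_\Omega-\varphi_*\|_3\le\delta,$$

*then there is $u\in\mathcal U_c$ with $\|u\|_{\mathcal U_c}\le C\rho$ for which (1.1)–(1.5) has a separated solution with $\varphi(T)=\widehat\varphi_\Omega$.*

*Proof.* The space $D_u\mathcal E(z_*,0)\,\mathcal U_c$ is closed in $H_3$ by Theorem 3.2, and dense by Theorem 3.5(i). Hence

$$D_u\mathcal E(z_*,0)\,\mathcal U_c=H_3.\tag{3.9}$$

The map $\Psi(z,u):=(z,\mathcal E(z,u))$ is smooth from a neighborhood of $(z_*,0)$ in $Z\times\mathcal U_c$ into $Z\times H_3$. By (3.9), its derivative at $(z_*,0)$ is surjective, and the Lyusternik–Graves theorem applies. ∎

Condition (3.8) is not needed for this result.

### 3.4 Attainability for generic initial data

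Along a nonconstant trajectory the linearized system has variable coefficients, and Theorem 3.4 does not apply. However, analyticity carries surjectivity from one equilibrium to generic trajectories. We assume:

**(A5)** $F,P,h$ are real analytic on $I$, and $h>0$ on $I$.

For $F_{\log}$, one may take $P(r)=(1-r^2)^2$ and $h(r)=(1+r)^2/4$ on $(-1,1)$, suitably extended. For $F_{\rm reg}$, one may take $P$ constant and $h(r)=(1+\tanh r)/2$.

**Theorem 3.7.** *Assume (A5) and $T>T_*$. Let $\mathcal G$ be the set of $(z,u)\in\mathcal O$ such that $u\in\mathcal U$ and $D_u\mathcal E(z,u)\,\mathcal U=H_3$.*

*(i) The set $\mathcal G$ is open and dense in $Z_I\times\mathcal U$, and $\{z:(z,0)\in\mathcal G\}$ is open and dense in $Z_I$.*

*(ii) For every $(\bar z,\bar u)\in\mathcal G$, there are $\delta,C>0$ such that, whenever*

$$\rho:=\|z-\bar z\|_Z+\|\widehat\varphi_\Omega-\mathcal E(\bar z,\bar u)\|_3\le\delta,$$

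*some $u\in\mathcal U$ with $\|u-\bar u\|_{\mathcal U}\le C\rho$ satisfies $(z,u)\in\mathcal O$ and $\mathcal E(z,u)=\widehat\varphi_\Omega$.*

*Proof.* Surjective operators form an open set, so both sets in (i) are open. Part (ii) follows as in Theorem 3.6.

To prove density, let $z\in Z_I$ have the additional regularity of Theorem 2.2, and let $u\in C_c^\infty(\omega\times(0,T))$. Such states are dense in $Z_I$, and such doses are dense in $\mathcal U$. Fix any homogeneous equilibrium $z_*$. By Theorem 2.2, the whole segment

$$(z_s,u_s):=((1-s)z_*+sz,\ su),\qquad0\le s\le1,$$

lies in $\mathcal O$. By Theorem 2.4, the operator $D(s):=D_u\mathcal E(z_s,u_s)|_{\mathcal U}$ depends analytically on $s$ in a neighborhood of $[0,1]$.

By Theorem 3.2, $D(s)$ has closed range of finite codimension. Hence $D(s)D(s)^*$ is a Fredholm operator on $H_3$, and it is invertible exactly when $D(s)$ is surjective. After complexification, this family extends to a holomorphic Fredholm family on a connected complex neighborhood of $[0,1]$. It is invertible at $s=0$ by (3.9).

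The analytic Fredholm theorem [11, Sect. XI.8] states that such a family is invertible outside a set without accumulation points in that neighborhood. Thus $(z_s,u_s)\in\mathcal G$ for all but finitely many $s\in[0,1]$. Letting $s\to1$ proves the first density assertion, and the choice $u=0$ proves the second. ∎

## 4 The case of short treatment times

We now show that $T_*$ cannot be lowered. The main step is a converse of Lemma 3.1 that allows for a compact error.

**Lemma 4.1.** *If $L(\mathcal U)+H_{3/2}=V$, then $T\ge T_*$.*

*Proof.* The hypothesis means that $L_\omega(\mathcal U)+H_{1/2}=H$. By the open mapping theorem, each $v\in H$ can be written as $v=L_\omega g+\tilde v$, with $\|g\|_{\mathcal U}+\|\tilde v\|_{1/2}\le C\|v\|$. Taking the inner product with $v$ and using (2.12), we obtain

$$\|v\|^2\le C\int_{-S}^S\|\sin(t\Lambda)v\|^2_{L^2(\omega)}dt+C\|v\|^2_{-1/2}.\tag{4.1}$$

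We transfer this estimate to the cosine. Fix $\varepsilon>0$, and put

$$n(\lambda):=\int_{-\varepsilon}^\varepsilon\frac{\sin(s\lambda)}s\,ds.$$

This function is bounded on $\mathbb R$, is positive for $\lambda>0$, and tends to $\pi$ as $\lambda\to\infty$. Since $\Lambda\ge1$, the operator $n(\Lambda)$ is an automorphism of every $H_s$. For finite sums $v$ of eigenfunctions,

$$\sin(t\Lambda)\,n(\Lambda)v=\mathrm{p.v.}\!\int_{-\varepsilon}^\varepsilon\cos((t-s)\Lambda)v\,\frac{ds}s .$$

The convolution on the right has the bounded Fourier multiplier $-in$, so it is bounded on $L^2(\mathbb R;L^2(\omega))$. For $|t|<S$, it involves only times in $(-S-\varepsilon,S+\varepsilon)$. Applying (4.1) to $n(\Lambda)v$ and using density, we find

$$\|v\|^2\le C\int_{-S-\varepsilon}^{S+\varepsilon}\|\cos(t\Lambda)v\|^2_{L^2(\omega)}dt+C\|v\|^2_{-1/2}\qquad(v\in H).\tag{4.2}$$

Even and odd functions of time are orthogonal on a symmetric interval. We may therefore add (4.1) and (4.2). After a time shift, we obtain for the functions (2.9) and every $\ell\ge\ell_0:=2S+2\varepsilon$ that

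$$\|v_0\|^2+\|v_1\|^2\le C\int_0^\ell\|w(t)\|^2_{L^2(\omega)}dt+C\big(\|v_0\|^2_{-1/2}+\|v_1\|^2_{-1/2}\big).\tag{4.3}$$

The last term is removed by the compactness–uniqueness argument of [3]. Let $\mathcal N_\ell$ be the space of pairs $(v_0,v_1)$ for which $w=0$ on $\omega\times(0,\ell)$. These spaces decrease with $\ell$, and they are finite-dimensional for $\ell\ge\ell_0$ by (4.3). Hence $\mathcal N_{\ell_1}=\mathcal N_{\ell_2}$ for some $\ell_0\le\ell_1<\ell_2\le\ell_0+\varepsilon$.

This common space is invariant under forward time shifts of length at most $\ell_2-\ell_1$, and hence under all forward shifts. For its elements, $w$ thus vanishes on $\omega\times(0,\infty)$. Taking time averages against $\cos(t\sqrt{1+\lambda_j})$ and $\sin(t\sqrt{1+\lambda_j})$ gives $\Pi_jv_0=\Pi_jv_1=0$ on $\omega$ for all $j$. Therefore $\mathcal N_{\ell_2}=\{0\}$.

Suppose that (2.10) failed for $\ell=\ell_2$. There would be normalized pairs whose observations tend to zero. A subsequence would converge weakly to an element of $\mathcal N_{\ell_2}$, hence to zero, and thus strongly to zero in $H_{-1/2}\times H_{-1/2}$. This contradicts (4.3). Consequently $\ell_\omega\le2S+3\varepsilon$, and we let $\varepsilon\searrow0$. ∎

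**Theorem 4.2.** *Let $T<T_*$. For every $z\in Z_I$, the attainable set $\mathcal R_T(z)$ is contained in a meagre affine subspace of $H_3$. In particular, it has empty interior.*

*Proof.* If $u\in\mathcal U$, then $h(\varphi)u\in\mathcal U$. Hence (2.5) gives

$$\mathcal R_T(z)\subset B^{-1}w_z(T)+B^{-1}\big(L(\mathcal U)+H_{3/2}\big).$$

The subspace on the right is the range of a bounded operator from $\mathcal U\times H_{3/2}$ to $H_3$. By Lemma 4.1, this operator is not surjective. Its range is therefore meagre, by the open mapping theorem. ∎

**Remark 4.3.** If $\ell_\omega=\infty$, Theorem 4.2 applies to every $T$. Theorem 3.5(i) remains valid in this case. At the linearized level, the geometry of $\omega$ thus restricts exact attainability but not approximate attainability.

## 5 Some remarks on bounded doses

The admissible controls in [7] obey box constraints. We show that smoother data permit small bounded doses, at the price of an arbitrarily small enlargement of $\omega$. For $\varepsilon>0$, put

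$$\omega_\varepsilon:=\{x\in\Omega:\operatorname{dist}(x,\omega)\le\varepsilon\},\qquad Z^+:=B^{-1}Z=H_3\times H_2\times H_4\times H_3 .$$

**Theorem 5.1.** *Let $T>T_*$, $h(\varphi_*)\ne0$ and $\varepsilon>0$. There are $\delta,C>0$ with the following property. If*

$$\rho:=\|z-z_*\|_{Z^+}+\|\widehat\varphi_\Omega-\varphi_*\|_5\le\delta,$$

*then there is $u\in C([0,T];W)$, vanishing outside $\omega_\varepsilon\times[0,T]$, such that $(z,u)\in\mathcal O$, $\mathcal E(z,u)=\widehat\varphi_\Omega$ and $\|u\|_{L^\infty(Q)}\le C\rho$.*

*Proof.* We first show that $\mathcal E$ is smooth near $(z_*,0)$ as a map from $Z^+\times C([0,T];W)$ into $H_5$. Put $\mathcal X^+:=B^{-1}\mathcal X$ and $\mathcal Y^+:=B^{-1}\mathcal Y=L^2(0,T;W\times H_3\times W)$. Since $\mathcal T$ commutes with $B^{-1}$, it is bounded from $Z^+\times\mathcal Y^+$ into $\mathcal X^+$.

The components of an element of $\mathcal X^+$ lie in $C([0,T];H_3)$, and the second lies in $H^1(0,T;H_3)$. Both spaces are Banach algebras on which smooth functions act smoothly, as in the proof of Theorem 2.3. Hence, near the equilibrium, $N$ is smooth from $\mathcal X^+\times C([0,T];W)$ into $\mathcal Y^+$.

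At the equilibrium, $D_yN$ is a constant matrix. Thus $\mathrm{Id}-\mathcal V$ commutes with $B^{-1}$ and is invertible on $\mathcal X^+$. By the implicit function theorem and uniqueness, $\mathcal S$ is smooth near $(z_*,0)$ with values in $\mathcal X^+$.

Now $\varphi(T)=B^{-1}\mu(T)+\theta(T)$, where $B^{-1}\mu(T)\in H_5$. The right-hand side of (2.6) is the sum of

$$\varphi+\chi\sigma-\tau B^{-1}\partial_t\mu\in L^2(0,T;H_4)\qquad\text{and}\qquad-F'(\varphi)\in H^1(0,T;H_3).$$

The Duhamel integral at time $T$ is bounded from each of these spaces into $H_5$. For the first space this is maximal regularity, and for the second it follows by integration by parts in time. The contribution of $\theta(0)$ is controlled by (2.1). This proves the claimed smoothness.

Next, we smooth the doses by a function of $A$ that enlarges supports only slightly, a device taken from [5]. Let

$$m(\lambda):=\int_{-\varepsilon}^\varepsilon(\varepsilon-|s|)^2\cos(s\sqrt\lambda)\,ds=\frac{4\big(\varepsilon\sqrt\lambda-\sin(\varepsilon\sqrt\lambda)\big)}{\lambda^{3/2}},\qquad m(0)=\tfrac23\varepsilon^3 .$$

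Then $c\le(1+\lambda)m(\lambda)\le C$ for $\lambda\ge0$. Thus $m(A):H_s\to H_{s+2}$ is an isomorphism, and $m(A)$ maps $\mathcal U_c$ boundedly into $C([0,T];W)\subset L^\infty(Q)$. By the finite propagation speed of $\cos(sA^{1/2})$, the function $m(A)k$ vanishes outside $\omega_\varepsilon\times[0,T]$ for every $k\in\mathcal U_c$.

Since (3.1) has constant coefficients, $m(A)$ commutes with $D_u\mathcal E(z_*,0)$. Hence (3.9) gives

$$D_u\mathcal E(z_*,0)\,m(A)\,\mathcal U_c=m(A)H_3=H_5 .$$

The Lyusternik–Graves theorem, applied to $(z,k)\mapsto(z,\mathcal E(z,m(A)k))$, yields the assertion with $u=m(A)k$. ∎

**Remark 5.2.** Surjectivity persists under small perturbations. The last step therefore also applies to doses $u=\bar u+m(A)k$, where $\bar u>0$ is a small constant background dose on $Q$. For $z$ near $z_*$ in $Z^+$, all targets in an $H_5$-neighborhood of $\mathcal E(z_*,\bar u)$ are then attained with bounded *positive* doses that differ from $\bar u$ only in $\omega_\varepsilon$.

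**Remark 5.3.** Consider the cost functional of [7] with terminal tracking only,

$$\mathcal J=\frac{b_2}2\|\varphi(T)-\widehat\varphi_\Omega\|^2+\frac{b_3}2\|\mathbf u\|^2_{L^2(Q)}+\kappa\|\mathbf u\|_{L^1(Q)},\qquad b_2>0 .$$

Suppose that, for some $\widehat u>0$, the admissible set contains all controls $\mathbf u=(u,0)$ with $|u|\le\widehat u$ that vanish outside $\omega_\varepsilon$. Under the hypotheses of Theorem 5.1, and for sufficiently small $\rho$, the dose constructed there is admissible. It does not depend on $b_3$ or $\kappa$. Hence $\inf\mathcal J\le C(b_3+\kappa)$, and the state of any globally optimal control satisfies

$$\|\varphi(T)-\widehat\varphi_\Omega\|\le C\sqrt{(b_3+\kappa)/b_2}.$$
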